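# Minimax Convex Optimization on Dependent Data without Knowing the Mixing Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient methods often run on dependent data whose mixing rate is unknown. Existing guarantees are optimal up to logarithmic factors for rapidly mixing Markov chains, and they leave polynomial gaps when mixing is slow. We determine the minimax rate of Lipschitz convex optimization for every uniform mixing profile $\varphi$. With $T$ samples, Lipschitz constant $G$ and diameter $D$, it is, up to absolute constants,

$$\frac{GD}{\sqrt T}\Big(1+\sum_{k=1}^T\frac{\varphi(k)}{\sqrt k}\Big).$$

We prove that **(I)** ordinary SGD attains this rate with a suitable step size, **(II)** a one-pass algorithm using at most one subgradient per sample attains it without knowing $\varphi$, and **(III)** no estimator does better, for any profile. For Markov chains this gives $O(GD\sqrt{\tau/T})$ with unknown mixing time $\tau$ and no logarithmic factor. We also obtain **(IV)** the minimax rates for strongly convex objectives and for polynomial $\beta$-mixing with any exponent other than one. The upper bounds come from controlling the second moment of the momentum of SGD at all time scales at once.

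## 1 Introduction

Data from control systems, random walks on networks, time series and Monte Carlo samplers are rarely independent. Duchi et al. (2012) introduced a general model for optimization with such data: given the past, the sample $k$ steps ahead is within total variation distance $\varphi(k)$ of the target distribution. Their bound for tuned SGD has order

$$GD\min_k\big\{\sqrt{k/T}+\varphi(k)\big\}.\tag{1}$$

They also proved a lower bound of order $GD\sqrt{\tau/T}$ for mixing time $\tau$. Dorfman and Levy (2022) reached that rate on Markov chains without knowing $\tau$, up to logarithmic factors.

Two questions remain. What is the optimal rate for a general mixing profile? Does it cost anything not to know the profile? We answer both up to absolute constants.

The loss in (1) comes from bounding the movement of SGD over $k$ steps by $k$ times the step length. This movement is a momentum, namely the sum of the last $k$ updates, and it has substantial cancellation. We show that its root mean square is $O(D\sqrt{k/T})$ at every dyadic scale $k$. Convexity bounds the squared momenta by the error due to dependence, and a multiscale decomposition bounds that error by the same momenta. The two inequalities close without a logarithmic loss (Sec. 5.2).

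Our contributions are as follows.

- We give a sharp analysis of SGD under arbitrary uniform mixing, in expectation and with high probability. The mixing profile multiplies only the noise level, which can be much smaller than $G$ (Thm. 5.4).
- We give an algorithm with the same guarantee that has no information about the dependence (Thm. 5.6).
- We prove a matching lower bound for every profile, and matching bounds for strong convexity and polynomial $\beta$-mixing (Cor. 5.5, Thms. 5.7 and 5.8).

The table compares expected errors for $G=D=1$.

| Dependence | Best earlier bound known to us | Minimax rate (this paper) |
|---|---|---|
| Markov, $\tau\le T$ unknown | $\sqrt{\tau/T}\,\mathrm{polylog}\,T$ (Dorfman and Levy, 2022) | $\sqrt{\tau/T}$ |
| $\varphi(k)=k^{-\alpha}$, $\frac12<\alpha<1$ | $T^{-\alpha/(1+\alpha)}$ (Ma et al., 2022) | $T^{-1/2}$ |
| $\varphi(k)=k^{-1/2}$ | $T^{-1/3}$ (Ma et al., 2022) | $T^{-1/2}\log T$ |
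| $\varphi(k)=k^{-\alpha}$, $\alpha<\frac12$ | $T^{-\alpha/(1+\alpha)}$ (Ma et al., 2022) | $T^{-\alpha}$ |
| $\beta(k)=k^{-b}$, $b>1$ | $T^{-b/(1+2b)}$ (Agarwal and Duchi, 2013) | $T^{-1/2}$ |
| $\beta(k)=k^{-b}$, $b<1$ | $T^{-b/(1+2b)}$ (Agarwal and Duchi, 2013) | $T^{-b/(1+b)}$ |

## 2 Related Work

**Optimization with Dependent Data.** Duchi et al. (2012) and Agarwal and Duchi (2013) decouple iterates from samples using a single delay. Abélès et al. (2025) use delays to obtain generalization bounds, and Ma et al. (2022) improve (1) with tuned mini-batches. Markovian noise is studied by Sun et al. (2018), Nagaraj et al. (2020), Even (2023) and Beznosikov et al. (2023). The last of these also separates the noise level from the gradient size, for smooth objectives. Sarkar et al. (2026) give high-probability bounds under the Polyak–Łojasiewicz condition. We assume neither smoothness nor the Markov property.

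**Adaptation to Unknown Mixing.** Dorfman and Levy (2022) combine AdaGrad with a multilevel Monte Carlo gradient estimator; see also Godichon-Baggioni et al. (2026). The levels of that estimator introduce logarithmic factors. We instead combine step-size search with validation, as Attia and Koren (2024) do for independent data, and select by a variant of Lepski's (1991) rule.

**Techniques.** Our measure of dependence is a version of the series of Maxwell and Woodroofe (2000). Lemma 5.2 adapts the dyadic martingale argument of Peligrad et al. (2007), and related dyadic telescoping underlies stochastic sewing (Lê, 2020). Past iterates serve as comparators in Shamir and Zhang (2013). Accumulated squared momentum is used to scale updates by Wang et al. (2021) and Shu et al. (2025). We use it as a quantity in the analysis, at all window lengths simultaneously.

## 3 Background

Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex. We want to minimize

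$$F(x)=\mathbb E_{z\sim\Pi}f(x;z)$$

over $\mathcal X$. We write $x^*$ for a minimizer and $F^*=F(x^*)$. Samples $z_1,z_2,\dots$ are adapted to a filtration $(\mathcal F_t)_{t\ge0}$. In round $t$ the learner may request one subgradient $g_t(x)$ of $f_t=f(\cdot\,;z_t)$. We put $h_t=f_t-F$.

The *noise level* $\sigma$ is a common Lipschitz constant of the differences $f(\cdot\,;z)-f(\cdot\,;z')$. For $G$-Lipschitz losses one can take $\sigma\le2G$. Whenever $D$ appears, it bounds the diameter of $\mathcal X$. The letter $C$ denotes absolute constants.

**Mixing Profiles.** Let $d_{t,k}\in[0,1]$ be the total variation distance between $\Pi$ and the conditional law of $z_{t+k}$ given $\mathcal F_t$. The stream has *uniform profile* $\varphi$, a nonincreasing sequence in $[0,1]$, if $d_{t,k}\le\varphi(k)$ almost surely for all $t\ge0$ and $k\ge1$. It has *mean profile* $\beta$ if $\mathbb E d_{t,k}\le\beta(k)$. For stationary streams, these conditions follow from classical $\varphi$-mixing and $\beta$-mixing respectively. Define

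$$M_T=1+\sum_{k=1}^T\varphi(k)/\sqrt k .$$

A Markov chain with mixing time $\tau$, started at any $z_0$, has profile $\varphi(k)=2^{-\lfloor k/\tau\rfloor}$. Hence $M_T\le1+3\sqrt\tau$.

**Projected SGD.** From a fixed $x_1\in\mathcal X$, SGD with step size $\eta$ computes

$$x_{t+1}=\operatorname{proj}_{\mathcal X}\big(x_t-\eta g_t(x_t)\big),\qquad \bar x_T=\frac1T\sum_{t=1}^Tx_t.\tag{2}$$

## 4 Mixing-Adaptive SGD

The best step size for (2) depends on the profile. We therefore try several step sizes (Sec. 4.1) and select one result (Sec. 4.2).

### 4.1 Sharing One Stream among Step Sizes

Dividing the samples equally among $\log T$ copies of SGD would lose a factor $\sqrt{\log T}$. However, a copy with a smaller step size tolerates more sampling noise. We give copy $k$ a step size proportional to $4^{-k}$ and a random fraction $1/(k(k+1))$ of the samples. Its importance weight grows only polynomially in $k$, while its tolerance grows exponentially.

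### 4.2 Selecting a Candidate

A union bound over all candidates would also lose an unbounded factor. We instead scan from the smallest step size to the largest and stop at the first failed comparison. Among the copies whose steps are too large, only the first poor one in this order has to be detected.

The comparisons need differences of function values. We estimate these from a subgradient at a uniformly random point of a segment, as in Cutkosky et al. (2023).

### 4.3 Final Algorithm

> **Algorithm 1.** Input: $x_1$, diameter $D$, horizon $T\ge2$, and a guess $\gamma>0$ for $G$.
>
> Put $n=\lfloor T/2\rfloor$, $K=\lceil\log_2T\rceil$, and
> $$p_k=\frac1{k(k+1)},\qquad\gamma_k=4^k\gamma,\qquad\eta_k=\frac{D}{\gamma_k\sqrt n},\qquad\varepsilon_k=\frac{D\gamma_k}{\sqrt n}.$$
> In each round, independently draw $k_t\ge1$ with law $(p_k)$ and $U_t$ uniform on $[0,1]$. Make no query if $k_t>K$.
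>
> 1. **Train.** Start copies $k=1,\dots,K$ at $x_1$. For $t=1,\dots,n$, set
> $$x^k_{t+1}=\operatorname{proj}_{\mathcal X}\Big(x^k_t-\eta_k\frac{\mathbf 1\{k_t=k\}}{p_k}g_t(x_t^k)\Big).$$
> Let $y_k=\frac1n\sum_{t=1}^nx_t^k$.
> 2. **Validate.** Compute
> $$\hat F_k=\frac1n\sum_{t=n+1}^{2n}\frac{\mathbf 1\{k_t=k\}}{p_k}\big\langle g_t(x_1+U_t(y_k-x_1)),\,y_k-x_1\big\rangle .$$
> 3. **Select.** Say that $k$ *passes* if $\hat F_k\le\hat F_l+4\varepsilon_l$ for all $k<l\le K$. Output $\hat x=y_{\hat k}$, where $\hat k$ is the least index such that $\hat k,\dots,K$ all pass.

**Computational and Memory Complexity.** Each round uses at most one subgradient and one projection. The average of a copy needs updating only when that copy moves, so the other work is $O(d)$ per round. The memory is $O(d\log T)$.

## 5 Theoretical Analysis

We state the assumptions (Sec. 5.1), bound the momenta (Sec. 5.2), derive convergence rates (Sec. 5.3), and show that they are optimal (Sec. 5.4).

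### 5.1 Assumptions and Preliminaries

**Assumption 1.** Each $f_t$ is convex and $\mathcal F_t$-measurable, with a measurable choice of subgradients satisfying $\|g_t(x)\|\le G$ on $\mathcal X$. The function $F$ is convex and $G$-Lipschitz, and it attains its minimum.

**Assumption 2.** There is a nondecreasing function $\Theta$ such that, for all $s\ge0$, $n\ge1$ and $x,y\in\mathcal X$, almost surely

$$\Big|\mathbb E\Big[\sum_{t=s+1}^{s+n}\big(h_t(x)-h_t(y)\big)\,\Big|\,\mathcal F_s\Big]\Big|\le\Theta(n)\|x-y\|.$$

By approximation with simple random variables, Assumption 2 extends to bounded $\mathcal F_s$-measurable $x,y$. It is also preserved when we add the learner's independent random draws to the filtration, which we always do. We measure dependence by

$$\Gamma_T=\sum_{j\ge0}2^{-j/2}\,\Theta(\min\{2^j,T\}).$$

This quantity is nondecreasing in $T$. Its terms with $2^j\ge T$ show that $\Theta(T)\le\Gamma_T\sqrt T$.

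The first lemma (proof in Appx. A.1) relates $\Gamma_T$ to the profile.

**Lemma 5.1.** *A stream with uniform profile $\varphi$ satisfies Assumption 2 with $\Theta(n)=\sigma\sum_{k\le n}\varphi(k)$, and then $\Gamma_T\le3.5\,\sigma M_T$.*

**Remark.** Assumption 2 also covers streams that never mix. A cyclic pass over $N$ losses satisfies it with $\Theta(n)=\sigma\min\{n,N\}$.

For high-probability bounds we need a concentration inequality (proof in Appx. A.2).

**Lemma 5.2.** *Let $n\le T$ and let $r\ge0$ be bounded and $\mathcal F_s$-measurable. Let $Y_{s+1},\dots,Y_{s+n}$ be adapted, each lying in an $\mathcal F_s$-measurable interval of length $2G'r$. Suppose that $|\mathbb E[\sum_{u<t\le v}Y_t\mid\mathcal F_u]|\le\Theta(v-u)r$ whenever $s\le u<v\le s+n$. Then for every real $\lambda$,*

$$\mathbb E\big[e^{\lambda\sum_tY_t}\,\big|\,\mathcal F_s\big]\le\exp\Big(|\lambda|\Theta(n)r+\tfrac12\lambda^2n(G'+\Gamma_T)^2r^2\Big).$$

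### 5.2 Analysis of the Second Moments of Momentum

Consider SGD (2). Put $R=\|x_1-x^*\|$ and $J=\lceil\log_2T\rceil$. For the analysis only, set $x_t=x^*$ for $t\le0$. For $0\le j\le J$, define the momentum at scale $2^j$ and its accumulated second moment:

$$m_s^j=x_s-x_{s-2^j},\qquad V_j=2^{-j}\sum_{s=1}^T\|m^j_s\|^2 .$$

The optimization error will be treated as one more scale:

$$V_{J+1}=2\eta\sum_{t=1}^T\big(F(x_t)-F^*\big).$$

Fix a shift $\omega\in\{0,\dots,2^J-1\}$. The *level-$j$ grid* consists of the integers congruent to $\omega$ modulo $2^j$. Let $a^j_t=x_s$, where $s$ is the last level-$j$ grid point with $s\le t$. Thus $a_t^0=x_t$. Also put $a_t^{J+1}=x^*$. The noise at level $j\le J$ is

$$N_j(\omega)=\sum_{t=1}^T\big(h_t(a_t^{j+1})-h_t(a_t^j)\big),\qquad\bar N_j=2^{-J}\sum_\omega N_j(\omega).$$

The next lemma (proof in Appx. A.3) is the main step of the paper.

**Lemma 5.3.** *Under Assumption 1, the following hold on every sample path.*

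*(a) For $0\le j\le J+1$,*

$$V_j\le R^2+\eta^2G^2T+2\eta\sum_{i<j}\bar N_i .$$

*(b) For $j\le J$, $N_j(\omega)$ is the sum, over level-$j$ grid points $s\in[1,T]$, of the block sums*

$$\sum_{t=s}^{\min\{s+2^j-1,\,T\}}\big(h_t(u_s)-h_t(x_s)\big).$$

*Here $u_s$ is either $x_s$ or $x_{s-2^j}$, and the choice depends only on $(s,j,\omega)$. In particular, both points are $\mathcal F_{s-1}$-measurable and $\|u_s-x_s\|\le\|m_s^j\|$.*

**Remark.** Part (a) bounds the squared momenta by the noise. Part (b) will bound the mean of the noise linearly in the momenta. Averaging over the shift cancels the contribution of $F$, so we never need a bound on the suboptimality of an individual iterate.

### 5.3 Dependence-Aware Convergence Analysis

Combining the two parts of Lemma 5.3 gives our bound for SGD (proof in Appx. A.4).

**Theorem 5.4.** *Under Assumptions 1 and 2, SGD with any $\eta>0$ satisfies*

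$$\mathbb EF(\bar x_T)-F^*\le\frac{R^2}{\eta T}+\eta\,(G^2+2\Gamma_T^2).\tag{3}$$

*For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$F(\bar x_T)-F^*\le\frac{R^2}{\eta T}+800\,\eta\,(G+\Gamma_T)^2\log\frac2\delta .\tag{4}$$

**Remark.** Tuning $\eta$ in (3) gives $O(D(G+\sigma M_T)/\sqrt T)$. The independent-data rate therefore persists whenever $\sum_k\varphi(k)/\sqrt k$ converges, even if $\sum_k\varphi(k)$ diverges. For Markov chains the bound is $O(D(G+\sigma\sqrt\tau)/\sqrt T)$.

Since (3) involves only the initial distance, it can be restarted as in Hazan and Kale (2014) (proof in Appx. A.5).

**Corollary 5.5.** *Suppose also that $F(x)-F^*\ge\frac\mu2\|x-x^*\|^2$ on $\mathcal X$. In epoch $i=1,2,\dots$, run SGD for $2^i$ rounds with step size $8/(\mu2^i)$, starting from the previous epoch's average. The average $\hat x$ of the last epoch completed within $T\ge2$ rounds satisfies*

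$$\mathbb EF(\hat x)-F^*\le\frac{64\,(G^2+2\Gamma_T^2)}{\mu T}.$$

This schedule needs no knowledge of the dependence. Algorithm 1 achieves the same for general convex objectives (proof in Appx. A.6).

**Theorem 5.6.** *Under Assumptions 1 and 2, run Algorithm 1 with any $\gamma\ge G/T$. For every $\delta\in(0,1)$, with $L=\log(16/\delta)$ and probability at least $1-\delta$,*

$$F(\hat x)-F^*\le\frac{CD}{\sqrt T}\Big[\gamma+\Gamma_T\sqrt L+G\sqrt L\,\log^2\Big(e+\frac{G\sqrt L}\gamma\Big)\Big].$$

*In particular, $\gamma=G$ gives*

$$\mathbb EF(\hat x)-F^*\le\frac{CD(G+\Gamma_T)}{\sqrt T}.$$

**Remark.** The choice $\gamma=G\sqrt L$ gives $CD(G+\Gamma_T)\sqrt{L/T}$ at confidence $1-\delta$. Unlike the method of Dorfman and Levy (2022), ours takes a guess for $G$. An underestimate costs a logarithmic factor, but only in the term that does not involve the dependence.

Lemma 5.3 also applies when mixing holds only on average (proof in Appx. A.7).

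**Theorem 5.7.** *Let Assumption 1 hold, and let the stream have mean profile $\beta(k)\le ck^{-b}$, where $b>0$ and $b\neq1$. SGD with a suitable constant step size satisfies*

$$\mathbb EF(\bar x_T)-F^*\le C_{b,c}\,D\Big(\frac G{\sqrt T}+\sigma\,T^{-\min\{1/2,\;b/(1+b)\}}\Big).$$

### 5.4 Matching Lower Bounds

The following bounds (proof in Appx. A.8) allow the estimator to see all $T$ samples, know the loss and the profile, and use unlimited computation.

**Theorem 5.8.** *Fix $T\ge1$, $D,\mu>0$ and $0<\sigma\le G$. In each case below there are a one-dimensional convex $G$-Lipschitz loss with noise level $\sigma$ and two stationary streams such that every estimator has, on one of the streams, at least the stated expected error.*

*(a) For any uniform profile $\varphi$ and diameter $D$: $\ \sigma DM_T/(125\sqrt T)$.*

*(b) For any uniform profile $\varphi$ and $\mu$-strongly convex losses: $\ \sigma^2M_T^2/(5000\,\mu T)$.*

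*(c) For mean profile $\beta(k)=k^{-b}$ and diameter $D$: $\ \sigma D\,T^{-b/(1+b)}/128$. These streams also satisfy the classical $\beta$-mixing condition with the same coefficients.*

**Remark.** Take $\sigma=G$. For every uniform profile, the minimax error has order $GDM_T/\sqrt T$ for convex losses and $G^2M_T^2/(\mu T)$ for strongly convex losses. Part (c), together with part (a) for independent data, matches Theorem 5.7. When $\sigma\ll G$, the remaining term $GD/\sqrt T$ is the classical cost of using $T$ subgradients in high dimension, even without noise (Nemirovski and Yudin, 1983).

## 6 Conclusion

Under uniform mixing, dependence multiplies the minimax error of Lipschitz convex optimization by $1+\sum_{k\le T}\varphi(k)/\sqrt k$, up to absolute constants. Not knowing the profile costs only another constant factor.

Three points are not settled here. Theorem 5.8(a,b) concerns the model of Duchi et al. (2012), and we do not claim it for the smaller class that is $\varphi$-mixing with respect to the entire future. Theorem 5.7 uses a step size that depends on the profile. That theorem also excludes the boundary case $b=1$.

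## Impact Statement

This work is theoretical, and we foresee no direct societal risk from it.

## Appendix A. Proofs

### A.1 Proof of Lemma 5.1

The function $z\mapsto f(x;z)-f(y;z)$ has oscillation at most $\sigma\|x-y\|$. Hence

$$\big|\mathbb E[h_{s+k}(x)-h_{s+k}(y)\mid\mathcal F_s]\big|\le\sigma\,d_{s,k}\,\|x-y\|.\tag{5}$$

Summing over $k\le n$ gives Assumption 2. Exchanging the order of summation,

$$\Gamma_T=\sigma\sum_{k\le T}\varphi(k)\sum_{j:\,2^j\ge k}2^{-j/2}\le\frac{\sigma}{1-2^{-1/2}}\sum_{k\le T}\frac{\varphi(k)}{\sqrt k}\le3.5\,\sigma M_T.\qquad\square$$

### A.2 Proof of Lemma 5.2

Condition on $\mathcal F_s$. Call $X$ *$v$-sub-Gaussian* if $\mathbb Ee^{\lambda X}\le e^{\lambda^2v^2/2}$ for all $\lambda$. By Hölder's inequality, a sum of $v_i$-sub-Gaussian variables is $(\sum_iv_i)$-sub-Gaussian, whatever their joint law.

Pad the sequence with zeros to length $2^q$, where $n\le2^q<2n$, and split its index interval dyadically. For an interval $I$, let $S_I=\sum_{t\in I}Y_t$, let $\mathbb E_I$ denote expectation given $\mathcal F_{\min I-1}$, and put $Z_I=S_I-\mathbb E_IS_I$. If $I$ has left half $I'$ and right half $I''$, then

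$$Z_I=Z_{I'}+Z_{I''}+\Delta_I,\qquad\Delta_I=\mathbb E_{I''}S_{I''}-\mathbb E_IS_{I''}.$$

So the centered total is the sum of all singleton terms $Z_{\{t\}}$ and all terms $\Delta_I$.

The singleton terms are martingale differences with conditional ranges of length $2G'r$. By Hoeffding's lemma, their sum is $G'r\sqrt n$-sub-Gaussian.

Now fix $j<q$. There are $2^{q-j-1}\le n2^{-j}$ intervals of length $2^{j+1}$. Each $\Delta_I$ is measurable at the end of $I$ and satisfies $\mathbb E_I\Delta_I=0$. Its conditional range has length at most $2r\Theta(\min\{2^j,T\})$. The sum over these intervals is therefore sub-Gaussian with constant $r\sqrt n\,2^{-j/2}\Theta(\min\{2^j,T\})$.

Adding the constants shows that the centered total is $r\sqrt n(G'+\Gamma_T)$-sub-Gaussian. The mean of the total has absolute value at most $\Theta(n)r$. $\square$

### A.3 Proof of Lemma 5.3

**(a)** Convexity and nonexpansiveness of the projection give, for every $a\in\mathcal X$,

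$$\|x_{t+1}-a\|^2-\|x_t-a\|^2\le2\eta\big(f_t(a)-f_t(x_t)\big)+\eta^2G^2 .$$

Take $a=a_t^j$, sum over $t$, and write $f_t=F+h_t$. The noise terms telescope across levels, so

$$\sum_{t=1}^T\big(\|x_{t+1}-a^j_t\|^2-\|x_t-a^j_t\|^2\big)\le2\eta\sum_{t=1}^T\big(F(a_t^j)-F(x_t)\big)+2\eta\sum_{i<j}N_i(\omega)+\eta^2G^2T.\tag{6}$$

For $j=J+1$, the left side is at least $-R^2$, and the first term on the right is $-V_{J+1}$. Averaging over $\omega$ proves this case.

Let $j\le J$. The left side of (6) telescopes within each block of the level-$j$ grid.

- A block between consecutive grid points $s-2^j\ge1$ and $s\le T$ contributes $\|m_s^j\|^2$.
- The block starting at the last grid point in $[1,T]$ contributes a nonnegative amount.
- If $s_1$ is the first grid point in $[1,T]$, the rounds before $s_1$ have comparator $x^*$. They contribute $\|x_{s_1}-x^*\|^2-R^2=\|m^j_{s_1}\|^2-R^2$. This includes the empty case $s_1=1$.

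Hence the left side is at least

$$\sum_{s\in[1,T],\ s\equiv\omega\ (\mathrm{mod}\ 2^j)}\|m_s^j\|^2-R^2.$$

This also holds if $[1,T]$ contains no grid point, since then every comparator is $x^*$. The average of this lower bound over $\omega$ is $V_j-R^2$.

Put $e_t=F(x_t)-F^*$. These numbers are nonnegative and vanish for $t\le0$. For uniform $\omega$, the distance from $t$ back to the last grid point is uniform on $\{0,\dots,2^j-1\}$. Therefore

$$2^{-J}\sum_\omega\sum_{t=1}^T\big(F(a_t^j)-F^*\big)=2^{-j}\sum_{v=0}^{2^j-1}\sum_{t=1}^Te_{t-v}\le\sum_{t=1}^Te_t .$$

So the first term on the right of (6) has a nonpositive average, which proves (a).

**(b)** Consider the level-$j$ block starting at $s$. If $s\le0$, both comparators equal $x^*$ and the block contributes zero. Otherwise $a_t^j=x_s$ on the block. For $j<J$ the grids are nested, so $a_t^{j+1}$ is constant on the block and equals $x_s$ or $x_{s-2^j}$. For $j=J$ it equals $x^*=x_{s-2^J}$, because $s\le T\le2^J$. $\square$

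### A.4 Proof of Theorem 5.4

Write $\Theta_j=\Theta(\min\{2^j,T\})$, $\Gamma=\Gamma_T$, $\Lambda=G+\Gamma$ and $B=R^2+\eta^2G^2T$. All $V_j$ are bounded, since each step has length at most $\eta G$. Convexity gives $F(\bar x_T)-F^*\le V_{J+1}/(2\eta T)$. By Cauchy–Schwarz,

$$2^{-j}\sum_{s=1}^T\|m_s^j\|\le2^{-j/2}\sqrt{TV_j}.\tag{7}$$

**Expectation.** Apply Assumption 2 to each block in Lemma 5.3(b) and average over $\omega$. With (7) and Jensen's inequality, this gives

$$\mathbb E\bar N_j\le2^{-j/2}\Theta_j\sqrt{T\,\mathbb EV_j}.$$

Let $W=\max_{j\le J+1}\mathbb EV_j$. Lemma 5.3(a) yields

$$W\le B+2\eta\Gamma\sqrt{TW}\le B+\tfrac12W+2\eta^2\Gamma^2T .$$

Thus $W\le2B+4\eta^2\Gamma^2T$. Dividing by $2\eta T$ proves (3).

**High probability.** Fix $j\le J$, $\omega$ and $\lambda>0$. Apply Lemma 5.2 with $G'=G$ to the successive blocks of Lemma 5.3(b). The tower property gives

$$\mathbb E\exp\Big(\lambda N_j(\omega)-\sum_s\big(\lambda\Theta_j\|m_s^j\|+\tfrac12\lambda^22^j\Lambda^2\|m^j_s\|^2\big)\Big)\le1,$$

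where $s$ ranges over the level-$j$ grid points in $[1,T]$. By convexity of the exponential, the inequality persists when the exponent is averaged over $\omega$. Markov's inequality and (7) then show that, for any fixed $\lambda_j>0$, with probability at least $1-\delta_j$,

$$\bar N_j\le2^{-j/2}\Theta_j\sqrt{TV_j}+\tfrac12\lambda_j2^j\Lambda^2V_j+\frac{\log(1/\delta_j)}{\lambda_j}.\tag{8}$$

With $i=J-j$ and $L=\log(2/\delta)$, choose

$$\delta_j=2^{-i-1}\delta,\qquad\lambda_j=\frac{2^{-i/2}}{16\,\eta\,2^j\Lambda^2}.$$

Then $\sum_j\delta_j\le\delta$, $\ \log(1/\delta_j)\le(i+1)L$, and $1/\lambda_j\le32\eta\Lambda^2T\,2^{-i/2}$. Also $\sum_{i\ge0}2^{-i/2}<4$ and $\sum_{i\ge0}(i+1)2^{-i/2}<11.7$.

Suppose that (8) holds for all $j\le J$, and put $W'=\max_{j\le J+1}V_j$. Lemma 5.3(a) gives

$$W'\le B+2\eta\Gamma\sqrt{TW'}+\tfrac14W'+750\,\eta^2\Lambda^2TL .$$

Use $2\eta\Gamma\sqrt{TW'}\le\frac14W'+4\eta^2\Gamma^2T$ and $L\ge\log2$. We obtain

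$$W'\le2B+8\eta^2\Gamma^2T+1500\,\eta^2\Lambda^2TL\le2R^2+1600\,\eta^2\Lambda^2TL,$$

which proves (4). $\square$

### A.5 Proof of Corollary 5.5

Let $E_i$ be the expected error after epoch $i$, and let $S=G^2+2\Gamma_T^2$. Lipschitz continuity and quadratic growth give $E_0=F(x_1)-F^*\le2G^2/\mu$.

Assumption 2 holds almost surely from every starting time, so (3) applies conditionally on the start of an epoch. The expected squared initial distance of epoch $i$ is at most $2E_{i-1}/\mu$. Hence

$$E_i\le\frac{E_{i-1}}4+\frac{8S}{\mu2^i}.$$

Induction gives $E_i\le16S/(\mu2^i)$. The last completed epoch satisfies $2^{i+2}-2>T$, so $2^i>T/4$. $\square$

### A.6 Proof of Theorem 5.6

Put $\Lambda_k=G/p_k+\Gamma_T$. Let $k^*$ be the least $k\ge1$ such that

$$\gamma_k\ge30\,\Lambda_k\sqrt L.\tag{9}$$

**Size of $k^*$.** Let $Q$ be the bracket in the theorem, and let $\rho=G\sqrt L/\gamma$. If (9) fails at $k$, then either $\gamma_k<60\Gamma_T\sqrt L$ or $4^k<60k(k+1)\rho$. In the second case, $k(k+1)\le2^{k+1}$ gives $2^k<120\rho$, and so

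$$\gamma_k<60k(k+1)G\sqrt L\le CG\sqrt L\log^2(e+\rho).$$

In both cases $\gamma_k\le CQ$. Since $\gamma_1=4\gamma$ and $\gamma_{k+1}=4\gamma_k$, we conclude that $\gamma_{k^*}\le CQ$.

If $k^*>K$, then $CQ\ge4^K\gamma\ge GT$, and the theorem follows from $F(\hat x)-F^*\le GD$. Assume from now on that $k^*\le K$.

For $k=k^*+i$ with $i\ge0$, put $\delta_k=2^{-i}\delta/8$ and $L_k=\log(2/\delta_k)$. Then $L_k\le(1+i/4)L\le(4/3)^{2i}L$. Because $\Lambda_{k+1}\le3\Lambda_k$, the ratio $\gamma_k/\Lambda_k$ grows by a factor of at least $4/3$ with each index. Therefore

$$\gamma_k\ge30\,\Lambda_k\sqrt{L_k}\qquad(k\ge k^*).\tag{10}$$

**Training.** Copy $k$ runs SGD on the convex losses $p_k^{-1}\mathbf 1\{k_t=k\}f_t$. These satisfy Assumption 1 with constant $G/p_k$. They satisfy Assumption 2 with the same $F$ and $\Theta$, because the draws $k_t$ are independent of each other and of the data. By (4) and (10), for each $k\in[k^*,K]$, with probability at least $1-\delta_k$,

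$$F(y_k)-F^*\le\varepsilon_k+\tfrac{800}{900}\varepsilon_k\le2\varepsilon_k.\tag{11}$$

**Validation.** Condition on $\mathcal F_n$, which fixes all the candidates. A convex Lipschitz function on a segment is absolutely continuous, and at almost every point its derivative is given by any subgradient. Averaging the $t$-th summand of $\hat F_k$ over $(k_t,U_t)$ therefore gives $f_t(y_k)-f_t(x_1)$.

Subtract $F(y_k)-F(x_1)$ from each summand. The resulting variables satisfy Lemma 5.2 with $r=D$ and $G'=G/p_k$. Since $\Theta(n)\le\Gamma_T\sqrt n$, for any $k\le K$ and $L'\ge1$ we have, with conditional probability at least $1-2e^{-L'}$,

$$\mathrm{err}_k:=\big|\hat F_k-F(y_k)+F(x_1)\big|\le\frac{D\big(\Gamma_T+\Lambda_k\sqrt{2L'}\big)}{\sqrt n}\le3D\Lambda_k\sqrt{\frac{L'}n}.\tag{12}$$

By (10), for each $k\in[k^*,K]$ we get $\mathrm{err}_k\le\varepsilon_k$ with probability at least $1-\delta_k$.

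Call $k<k^*$ *poor* if $F(y_k)-F^*>8\varepsilon_{k^*}$. Let $k^\circ$ be the largest poor index, if there is one. It is $\mathcal F_n$-measurable, and $\Lambda_{k^\circ}\le\Lambda_{k^*}$. A single application of (12) with $L'=L$ gives $\mathrm{err}_{k^\circ}\le\varepsilon_{k^*}$, except with probability $\delta/8$.

The total failure probability is at most $2\sum_{k\ge k^*}\delta_k+\delta/8<\delta$. Suppose that no failure occurs.

**Selection.** For $k^*\le k<l\le K$, (11) gives

$$\hat F_k-\hat F_l\le2\varepsilon_k+\varepsilon_k+\varepsilon_l\le4\varepsilon_l.$$

So every $k\ge k^*$ passes, and $\hat k\le k^*$. If $k^\circ$ exists, then

$$\hat F_{k^\circ}-\hat F_{k^*}>(8-2-1-1)\,\varepsilon_{k^*}=4\varepsilon_{k^*}.$$

Thus $k^\circ$ does not pass, and $\hat k>k^\circ$. In either case $\hat k$ equals $k^*$ or is a smaller index that is not poor. Hence

$$F(\hat x)-F^*\le8\varepsilon_{k^*}\le CDQ/\sqrt T.$$

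For $\gamma=G$ the algorithm does not depend on $\delta$. Integrating this quantile bound over $\delta\in(0,1)$ gives the bound in expectation. $\square$

### A.7 Proof of Theorem 5.7

Constants in this proof may depend on $b$ and $c$. By (5), a block in Lemma 5.3(b) has conditional mean at most $\sigma\|m_s^j\|\sum_{k\le2^j}d_{s-1,k}$.

We bound its expectation in two ways. The first uses Cauchy–Schwarz and $\mathbb Ed_{s-1,k}^2\le\beta(k)$. The second uses $\|m_s^j\|\le D$. Averaging over $\omega$ gives

$$\mathbb E\bar N_j\le\min\Big\{A_j\sqrt{T\,\mathbb EV_j},\ A_j'DT\Big\},$$

where

$$A_j=\sigma2^{-j/2}\sum_{k\le2^j}\sqrt{\beta(k)},\qquad A_j'=\sigma2^{-j}\sum_{k\le2^j}\beta(k).$$

For a cutoff $H$, let $A$ be the sum of $A_j$ over $2^j\le H$, and let $A'$ be the sum of $A'_j$ over $2^j>H$. With $W=\max_{j\le J+1}\mathbb EV_j$, Lemma 5.3(a) gives

$$W\le D^2+\eta^2G^2T+2\eta A\sqrt{TW}+2\eta A'DT .$$

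Solve for $W$ as in Appx. A.4 and take $\eta=D/((G+A)\sqrt T)$. Then

$$\mathbb EF(\bar x_T)-F^*\le\frac{3D(G+A)}{\sqrt T}+2DA'.$$

If $b>1$, take $H=\infty$. Then $A'=0$ and $A\le3.5\,\sigma\sum_k\sqrt{\beta(k)/k}=O(\sigma)$.

If $b<1$, then $A_j=O(\sigma2^{j(1-b)/2})$ and $A'_j=O(\sigma2^{-jb})$. Summing the geometric series gives $A=O(\sigma H^{(1-b)/2})$ and $A'=O(\sigma H^{-b})$. With $H=T^{1/(1+b)}$, both $A/\sqrt T$ and $A'$ are $O(\sigma T^{-b/(1+b)})$. $\square$

### A.8 Proof of Theorem 5.8

We use Le Cam's two-point argument. Suppose that the errors of every point $x$ under two instances sum to at least $\Delta$, and that the laws of $(z_1,\dots,z_T)$ have total variation distance at most $v$. Integrating against the minimum of the two laws shows that every estimator has expected error at least $\Delta(1-v)/2$ on one instance.

**The streams for (a) and (b).** Put $q=\lfloor\log_2T\rfloor$ and $\nu=1/(4\sqrt T)$. Let $(I_t)$ be independent copies of an index $I\in\{0,\dots,q\}$ with $\mathbb P(I\ge j)=\varphi(2^j)$ for $1\le j\le q$. Under $\mathbb P_\pm$, let $(\xi_t)_{t\in\mathbb Z}$ be independent $\mathcal N(\pm\nu,1)$ variables, independent of $(I_t)$. Define

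$$z_t=\operatorname{sign}\big(\xi_t+\xi_{t-1}+\dots+\xi_{t-2^{I_t}+1}\big).$$

Let $\mathcal F_t$ be generated by $(\xi_s,I_s)_{s\le t}$, and let $\Pi$ be the law of $z_1$.

Given a value of $I_{t+k}$ with $2^{I_{t+k}}\le k$, the sample $z_{t+k}$ is independent of $\mathcal F_t$. Hence $d_{t,k}\le\mathbb P(2^I>k)\le\varphi(k)$, so both streams have profile $\varphi$.

The first $T$ samples involve at most $2T$ Gaussian variables. The Kullback–Leibler divergence between their two laws is thus at most $4T\nu^2=1/4$. Pinsker's inequality gives $(1-v)/2\ge0.32$.

By symmetry, $\mathbb E_\pm z_t=\pm\theta$ for some $\theta\in[0,1]$. The standard normal distribution function satisfies $2\Phi(u)-1\ge0.75u$ on $[0,1/4]$. Therefore $\theta\ge0.75\,\nu\,\mathbb E2^{I/2}$. Summation by parts and monotonicity of $\varphi$ give

$$\mathbb E2^{I/2}=1+(1-2^{-1/2})\sum_{j=1}^q2^{j/2}\varphi(2^j),\qquad M_T\le2+\sum_{j=1}^q2^{j/2}\varphi(2^j).$$

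Thus $\mathbb E2^{I/2}\ge0.29M_T$, and $\theta\ge M_T/(20\sqrt T)$.

**(a)** Take $f(x;z)=\sigma zx/2$ on $[-D/2,D/2]$. The two errors sum to $\Delta=\sigma\theta D/2$, which gives the claim.

For the Markov entry in the table of Sec. 1, use a fixed window of length $\tau\le T$ and take the window itself as the sample. This is a Markov chain with mixing time at most $\tau$. The same argument applies, with $\theta\ge0.75\,\nu\sqrt\tau$.

**(b)** Take $f(x;z)=\mu x^2/2+\sigma zx/2$ on $[-\sigma/(2\mu),\sigma/(2\mu)]$. This loss is $\sigma$-Lipschitz. The two errors are $\frac\mu2\big(x\pm\frac{\sigma\theta}{2\mu}\big)^2$. They sum to at least $\Delta=\sigma^2\theta^2/(4\mu)$, which gives the claim.

**(c)** In the first stream, $z_t=0$ always. For the second, put $H=\lfloor T^{1/(1+b)}\rfloor$, let $(\xi_t)$ be independent Bernoulli variables with mean $1/(4T)$, and set

$$z_t=\max\{\xi_t,\dots,\xi_{t-H+1}\}.$$

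Its mean $p$ satisfies $H/(8T)\le p\le H/(4T)$.

For $k\ge H$, the entire future $(z_{t+k},z_{t+k+1},\dots)$ is independent of the past $(\xi_s)_{s\le t}$. For $k<H$, replace $\xi_{t-H+1},\dots,\xi_t$ by independent copies. This produces a future with the same law that is independent of the past, and it differs from the true future with probability at most $2p$. The classical mixing coefficient, and hence also $\mathbb Ed_{t,k}$, is therefore at most

$$2p\le H/(2T)\le H^{-b}\le k^{-b}.$$

The first $T$ samples involve at most $2T$ Bernoulli variables. They all vanish with probability at least $1/2$, so we may take $v=1/2$. Let $f(x;z)=\sigma(z-p/2)x$ on $[-D/2,D/2]$. The two errors sum to $\Delta=\sigma pD/2$. The resulting lower bound is

$$\frac{\sigma pD}8\ge\frac{\sigma DH}{64T}\ge\frac{\sigma D}{128}\,T^{-b/(1+b)}.\qquad\square$$
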